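# A SHORT PROOF OF CONVERGENCE FOR THE PROXIMAL MULTIPLIER METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar's proximal multiplier method is shown by a direct argument to converge weakly, for a monotone variational inequality in Hilbert space that has differentiable convex constraints and a Kuhn-Tucker pair. Convergence and rate both follow from expanding one square, with no use of maximal monotonicity, resolvents or the theory of the proximal point algorithm. The rate assertion of 1978 is false as printed. It is proved here with a missing square root restored, for residuals that are small relative to the step. Under the printed stopping rule alone, the same factor is obtained up to an additive error.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, $X\subset H$ a nonempty closed convex set with normal cones $N_X(x)$, and $f_1,\dots,f_m$ differentiable convex functions on $H$. Let $A:H\to H$ satisfy

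$$
[A(x)-A(x')]\cdot(x-x')\ge 0,\qquad t\mapsto A(x+t\xi)\cdot\xi\ \text{ is continuous}, \tag{1}
$$

for all $x,x',\xi\in H$. This holds for every monotone mapping that is continuous from the norm topology to the weak topology. The problem is to find $z=(x,y)\in X\times R^m_+$ with

$$
\begin{gathered}
f_i(x)\le 0,\quad y_if_i(x)=0\quad(i=1,\dots,m),\\
-\Big[A(x)+\sum_i y_i\nabla f_i(x)\Big]\in N_X(x).
\end{gathered}\tag{V}
$$

The set $S$ of solutions is assumed to be nonempty.

The *proximal multiplier method* of Rockafellar [1] is the following scheme, in which $\|(x,y)\|^2=\mu^2|x|^2+|y|^2$.

$$
\begin{aligned}
&\text{parameters: }\ \mu>0,\quad 0<c_k\nearrow c_\infty\le\infty,\quad \varepsilon_k>0,\quad \textstyle\sum_k\varepsilon_k<\infty,\\
&\text{starting point: }\ z^0=(x^0,y^0)\in H\times R^m,\\
&A_k(x)=A(x)+\sum_i\max\{0,y_i^k+c_kf_i(x)\}\nabla f_i(x)+\frac{\mu^2}{c_k}(x-x^k),\\
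&x^{k+1}\in X,\ \text{ with residual }\ \rho_k=\operatorname{dist}\big(0,A_k(x^{k+1})+N_X(x^{k+1})\big),\\
&y_i^{k+1}=\max\{0,y_i^k+c_kf_i(x^{k+1})\}.
\end{aligned}
$$

The residual, written $|\operatorname{proj}A_k(x^{k+1})|$ in [1, §5], must obey the stopping rule

$$
c_k\rho_k\le\varepsilon_k\max\{1,\|z^{k+1}-z^k\|\}. \tag{2}
$$

The main result of [1] is its Theorem 2, whose convex programming case is Theorem 1 there. It asserts weak convergence of $z^k$ to a solution and bounds the limiting ratio of successive errors. We prove the convergence assertion in full. The ratio bound cannot be proved as printed, because it needs two corrections (see §5). First, the denominator in Theorem 2 of [1] lacks the square root present in Theorem 1. Second, rule (2) is too weak to give a linear rate. Replacing "max" by "min" suffices, as in the treatment of $\mu=1$ in [2], and we prove the bound under a weaker requirement than that.

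The proof in [1] has several layers. A primal-dual operator is shown to be maximal monotone, by means of maximality theorems for saddle functions, for continuous monotone mappings and for sums. Minty's surjectivity theorem [3] then supplies a resolvent. The residual is converted into a bound on the distance to the exact resolvent step. Finally, the convergence and rate theorems of [4] are invoked. Resolvents of maximal monotone operators remain the basis of later treatments such as [5] and [6].

All these layers are removed below. An approximate step from $z^k$ is an exact step from a nearby point, and monotonicity lets us compare it directly with a solution. The resulting inequality (10) handles absolute errors, relative errors and the rate together. Beyond calculus, the proof needs only that closed convex sets in Hilbert space are weakly closed and admit nearest points, and that bounded sequences have weakly convergent subsequences.

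The individual devices are known. Proposition 2 is the inclusion that precedes formula (41) of [1], and (10) is the firm nonexpansiveness calculation of [4], made at the computed point. The closest arguments are those of Eckstein [7] and of Han and He [8], who work directly with residuals for a maximal monotone operator, under absolute and relative criteria respectively. Brito, Lara and Yuan [9], working beyond monotone operators, likewise compare each step only with a solution. Cluster points are identified by Minty's segment argument [3] and shown to coincide by Opial's argument [10]. The contribution here is to show that these elementary steps, written out in full, suffice for the whole theorem in Hilbert space.

## 2. PRIMAL-DUAL FORM OF THE PROBLEM AND THE METHOD

Give $H\times R^m$ the inner product $\langle z,z'\rangle=\mu^2x\cdot x'+y\cdot y'$, whose norm is $\|\cdot\|$. Put $K=X\times R^m_+$ and

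$$
G(z)=\Big(\mu^{-2}\Big[A(x)+\sum_i y_i\nabla f_i(x)\Big],\ -f_1(x),\dots,-f_m(x)\Big).
$$

We write $w\in T(z)$ to mean that

$$
z\in K\quad\text{and}\quad\langle G(z)-w,\,z'-z\rangle\ge0\ \text{ for all }z'\in K. \tag{3}
$$

For $z\in K$ and $w=(\mu^{-2}v,u)$, this says, component by component, that

$$
v-\Big[A(x)+\sum_i y_i\nabla f_i(x)\Big]\in N_X(x),\qquad f_i(x)+u_i\le0,\qquad y_i[f_i(x)+u_i]=0. \tag{4}
$$

In particular, $S=\{z\mid 0\in T(z)\}$. Conditions (4) are those defining $(v,u)\in T_{VS}(x,y)$ in [1, (13)], and $\|w\|^2=\mu^{-2}|v|^2+|u|^2$. The Lipschitz constant $a_\mu$ of [1] is therefore

$$
a_\mu=\lim_{\delta\searrow0}\ \sup\Big\{\frac{\|z-\bar z\|}{\|w\|}\ \Big|\ w\in T(z),\ \bar z\in S,\ \|w\|\le\delta\Big\}. \tag{5}
$$

The convergence factor will be

$$
\theta=\frac{a_\mu/c_\infty}{[1+(a_\mu/c_\infty)^2]^{1/2}}.
$$

As in [1], $\theta=1$ when $a_\mu=\infty$, and $\theta=0$ when $a_\mu<\infty=c_\infty$. In ratios of norms, $0/0=0$ and $s/0=\infty$ for $s>0$.

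**Proposition 1**

*If $w\in T(z)$, then*

$$
\langle w,z-z'\rangle\ge\langle G(z'),z-z'\rangle\quad\text{for all }z'\in K. \tag{6}
$$

**Proof**

By (3), the left side is at least $\langle G(z),z-z'\rangle$. Moreover,

$$
\begin{aligned}
\langle G(z)-G(z'),z-z'\rangle={}&[A(x)-A(x')]\cdot(x-x')\\
&+\sum_i y_i\,[f_i(x')-f_i(x)-\nabla f_i(x)\cdot(x'-x)]\\
&+\sum_i y_i'\,[f_i(x)-f_i(x')-\nabla f_i(x')\cdot(x-x')].
\end{aligned}
$$

Every term is nonnegative, by (1) and convexity. ∎

**Proposition 2**

*At each step of the method there are vectors $w^k$ and $e^k$ such that*

$$
w^k\in T(z^{k+1}),\qquad z^{k+1}+c_kw^k=z^k+e^k,\qquad \|e^k\|=c_k\rho_k/\mu. \tag{7}
$$

**Proof**

Take $r\in A_k(x^{k+1})+N_X(x^{k+1})$ with $|r|=\rho_k$, and set $e^k=(\mu^{-2}c_kr,0)$. This has the required norm. The middle relation of (7) then defines $w^k=(\mu^{-2}v,u)$, where

$$
v=r+\frac{\mu^2}{c_k}(x^k-x^{k+1}),\qquad u=\frac{y^k-y^{k+1}}{c_k}.
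$$

At $z^{k+1}$, the first condition in (4) reads $r-A_k(x^{k+1})\in N_X(x^{k+1})$, which holds by the choice of $r$. For the other two, put $t_i=y_i^k+c_kf_i(x^{k+1})$ and observe that

$$
y_i^{k+1}=\max\{0,t_i\},\qquad c_k[f_i(x^{k+1})+u_i]=\min\{0,t_i\}.\qquad∎
$$

## 3. CONVERGENCE FOR VARIATIONAL INEQUALITIES

**Theorem 1**

*Suppose that $A$ satisfies (1) and that (V) has a solution. Let $\{z^k\}$ be any sequence generated by the method under rule (2).*

*(a) There is a solution $z^\infty=(x^\infty,y^\infty)$ of (V) such that $x^k\to x^\infty$ weakly and $y^k\to y^\infty$.*

*(b) For each $q>\theta$ and all sufficiently large $k$,*

$$
\|z^{k+1}-z^\infty\|\le q\,\big(\|z^k-z^\infty\|+\varepsilon_k/\mu\big).
$$

*(c) Suppose in addition that, for all sufficiently large $k$,*

$$
c_k\rho_k\le\gamma_k\|z^{k+1}-z^k\|,\quad\text{where }0\le\gamma_k\to0. \tag{8}
$$

*(This holds, for example, if "max" is replaced by "min" in (2).) Then*

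$$
\limsup_{k\to\infty}\frac{\|z^{k+1}-z^\infty\|}{\|z^k-z^\infty\|}\le\theta. \tag{9}
$$

**Proof**

Fix $\bar z\in S$ and put $d_k=\|z^k-\bar z\|$. By (6) and $0\in T(\bar z)$,

$$
\langle w^k,z^{k+1}-\bar z\rangle\ge\langle G(\bar z),z^{k+1}-\bar z\rangle\ge0.
$$

Take squared norms in $(z^{k+1}-\bar z)+c_kw^k=(z^k-\bar z)+e^k$ and discard this nonnegative cross term. The result is

$$
\boxed{\,d_{k+1}^2+c_k^2\|w^k\|^2\le\big(d_k+\|e^k\|\big)^2.\,} \tag{10}
$$

(a) Put $\eta_k=\varepsilon_k/\mu$. Rule (2) gives $\|e^k\|\le\eta_k(1+d_k+d_{k+1})$, and (10) gives $d_{k+1}\le d_k+\|e^k\|$. Hence, once $\eta_k<1$,

$$
1+d_{k+1}\le\frac{1+\eta_k}{1-\eta_k}\,(1+d_k).
$$

These factors have a convergent product, since $\sum\eta_k<\infty$. Dividing $1+d_k$ by the partial products gives a nonincreasing positive sequence, so $d_k$ converges. Therefore $\{z^k\}$ is bounded and $e^k\to0$. Now (10) yields $c_kw^k\to0$, and $w^k\to0$ because $c_k\ge c_0$.

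Let $z=(x,y)$ be the weak limit of a subsequence of $\{z^{k+1}\}$. Then $z\in K$. Applying (6) to $w^k\in T(z^{k+1})$ and passing to the limit, we get $\langle G(z'),z'-z\rangle\ge0$ for all $z'\in K$. Take any $h=(\xi,\zeta)\in K-z$ and put $z'=z+th$ with $0<t\le1$. With $\varphi_i(t)=f_i(x+t\xi)$, this gives

$$
0\le\langle G(z+th),h\rangle=A(x+t\xi)\cdot\xi+\sum_i\big[(y_i+t\zeta_i)\varphi_i'(t)-\zeta_i\varphi_i(t)\big].
$$

The right side is continuous in $t$, by (1) and because a differentiable convex function of one variable has a continuous derivative. Thus $\langle G(z),h\rangle\ge0$ for all $h\in K-z$, which means $z\in S$.

If $z$ and $\tilde z$ are two such weak limits, both lie in $S$, so $\|z^k-z\|^2-\|z^k-\tilde z\|^2$ converges. Hence $\langle z^k,z-\tilde z\rangle$ converges. Its limit equals both $\langle z,z-\tilde z\rangle$ and $\langle\tilde z,z-\tilde z\rangle$, so $z=\tilde z$. The bounded sequence $\{z^k\}$ therefore converges weakly to some $z^\infty\in S$.

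(b) Take $\bar z=z^\infty$ and $q>\theta$. We claim that, for large $k$,

$$
d_{k+1}\le q\,(d_k+\|e^k\|). \tag{11}
$$

For $q\ge1$ this is contained in (10). For $q<1$ we have $a_\mu<\infty$, and we can choose $b>a_\mu$ so that $(1+c_k^2/b^2)^{-1/2}\le q$ for large $k$. Since $w^k\to0$, definition (5) gives $\|w^k\|\ge d_{k+1}/b$ for large $k$. Substitution in (10) proves (11).

Also $z^{k+1}-z^k=e^k-c_kw^k\to0$, so (2) eventually reads $\|e^k\|\le\varepsilon_k/\mu$. This proves (b).

(c) By (8), $\|e^k\|\le(\gamma_k/\mu)(d_k+d_{k+1})$. For large $k$, (11) then gives

$$
d_{k+1}\le q\,\frac{\mu+\gamma_k}{\mu-q\gamma_k}\,d_k.
$$

Let $k\to\infty$ and then $q\searrow\theta$. ∎

**Remark**

Like the theorems of [1], Theorem 1 concerns any sequence that the method generates. Solvability of the strongly monotone subproblems is a separate matter (cf. [1, Proposition 4]), and their exact solutions never enter the proof.

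## 4. APPLICATION TO CONVEX PROGRAMMING

Let $f_0$ be a differentiable convex function on $H$. Consider the problems

$$
\text{minimize } f_0(x)\ \text{ over } x\in X \text{ with } f_1(x)\le0,\dots,f_m(x)\le0, \tag{P}
$$

$$
\text{maximize } g(y)=\inf_{x\in X}\Big\{f_0(x)+\sum_i y_if_i(x)\Big\}\ \text{ over } y\in R^m_+. \tag{D}
$$

For $A=\nabla f_0$, problem (V) consists of the Kuhn-Tucker conditions. The mapping $A_k$ is then the gradient of the proximal augmented Lagrangian

$$
F_k(x)=f_0(x)+\frac1{2c_k}\sum_i\Big(\max\{0,y_i^k+c_kf_i(x)\}^2-(y_i^k)^2\Big)+\frac{\mu^2}{2c_k}|x-x^k|^2,
$$

so each step minimizes $F_k$ approximately over $X$.

**Theorem 2**

*Suppose that (P) has a Kuhn-Tucker pair and that the method is run with $A=\nabla f_0$ under rule (2). Then $x^k$ converges weakly to a solution of (P), $y^k$ converges to a solution of (D), and the estimate of Theorem 1(b) holds. If (8) is also satisfied, then (9) holds.*

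**Proof**

The function $t\mapsto\nabla f_0(x+t\xi)\cdot\xi$ is the derivative of a differentiable convex function of one variable. It is therefore nondecreasing and continuous, which gives (1). So Theorem 1 applies.

By (V), $x^\infty$ is feasible and minimizes $f_0+\sum_i y_i^\infty f_i$ over $X$, with value $f_0(x^\infty)$. Thus $g(y^\infty)=f_0(x^\infty)$. Since $g(y)\le f_0(x)$ for all feasible $x$ and $y$, both $x^\infty$ and $y^\infty$ are optimal. ∎

## 5. COUNTEREXAMPLES TO THE PRINTED RATE

In both examples take

$$
X=H,\quad m=1,\quad f_1\equiv-1,\quad \mu=1,\quad y^0=0,\quad 0<c_k\nearrow1,
$$

and let $A$ be a monotone linear isometry. Then $S=\{0\}$, $y^k=0$ for all $k$, and

$$
c_k\rho_k=|(I+c_kA)x^{k+1}-x^k|.
$$

For $w=(v,u)$ with $\|w\|<1$, conditions (4) reduce to $y=0$ and $A(x)=v$. Thus $\|z\|=|v|\le\|w\|$, with equality when $u=0$. Hence $a_1=1$ and $\theta=1/\sqrt2$.

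**Example 1**

Let $H=R$ and $A(x)=x$, the gradient of $x^2/2$. Take $x^k=\varepsilon_k=(k+1)^{-2}$. Since $0<(1+c_k)x^{k+1}<2x^k$, we have $c_k\rho_k\le x^k=\varepsilon_k$, so (2) holds. Yet $x^{k+1}/x^k\to1>\theta$.

Rule (2) alone therefore gives no linear rate in either Theorem 1 or Theorem 2 of [1]. Neither hypothesis (8) nor the additive term in part (b) above can simply be omitted.

**Example 2**

Let $H=R^2$ and $A(x_1,x_2)=(-x_2,x_1)$, and take exact steps from $x^0\ne0$. Since $|(I+c_kA)x|^2=(1+c_k^2)|x|^2$, the ratio $|x^{k+1}|/|x^k|$ tends to $1/\sqrt2=\theta$. So (9) is attained. The expression $(a_\mu/c_\infty)/[1+(a_\mu/c_\infty)^2]$ printed in Theorem 2 of [1] equals $1/2$ here, and is not a valid bound even for exact steps.
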